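# A direct proof of the expressiveness conditions for pooling in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling layers in Graph Neural Networks (GNNs) replace a graph with a smaller one, at the risk of merging inputs that the earlier layers had separated. Bianchi and Lachi gave three conditions that rule this out. We prove their theorem at full strength from one matrix identity about a single graph: pooling multiplies the sum of the node features by a fixed nonzero constant. The proof is direct, uses no lemmas, and never matches the supernodes of one graph with those of the other. The identity is classical and is implicit in the original calculation, so our proof streamlines that argument and does not introduce a new mechanism. We also show that the identity can be recovered from the statement of the theorem.

## 1 Introduction

The expressive power of a GNN is usually measured by the pairs of graphs that it can tell apart. For message-passing (MP) layers, the reference is the Weisfeiler-Lehman (WL) test [2, 3]. Hierarchical architectures also contain pooling layers, and a distinction made by the MP layers may be lost when the graph is coarsened.

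Bianchi and Lachi [1, Theorem 1] found sufficient conditions for the distinction to survive. Their criterion has since been applied to curvature-based pooling [4] and carried over to geometric graphs [5] and hypergraphs [6]. A related line of work asks when pooling increases the expressive power [7].

The proof in [1] is already short and elementary, and we know of no simpler published one. It assumes that the two pooled graphs have the same features up to a permutation, and transforms the resulting system of equations until it reaches a contradiction. We observe that the whole calculation can be done on one graph, before any comparison takes place. This note makes the following contributions.

- We give a direct proof of the theorem whose only calculation is Eq. (2) below.
- We obtain a more explicit conclusion: the sum readout itself separates the pooled graphs.
- We show that Eq. (2) follows in turn from the theorem, and that the theorem's condition on the MP layers cannot be relaxed.

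## 2 Background

### 2.1 Graph neural networks

A graph $\mathcal G$ with $N$ nodes carries a feature matrix $\mathbf X\in\mathbb R^{N\times F}$, whose $i$-th row holds the feature vector $\mathbf x_i$. An MP layer updates each feature from its current value and the multiset of neighboring features. We write $\mathbf X^L$ for the features after $L$ layers. The *sum readout* is

$$
\sigma(\mathbf X)=\sum_{i=1}^N\mathbf x_i=\mathbf X^T\mathbf 1_N, \tag{1}
$$

where $\mathbf 1_N$ is the all-ones column vector. It does not depend on the order of the rows.

### 2.2 The Weisfeiler-Lehman test

The WL test starts by coloring the nodes with their features. It then repeatedly refines each color using the multiset of neighboring colors. We write $\mathcal G_1\neq_{WL}\mathcal G_2$ if the two graphs have different multisets of colors at some stage. In particular, this holds whenever their multisets of features differ.

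### 2.3 Pooling operators

Following Grattarola et al. [8], we split a pooling operator into three functions. The selection `SEL` returns a matrix $\mathbf S\in\mathbb R^{N\times K}$, where $K\le N$ and $s_{ij}$ is the membership of node $i$ in supernode $j$. The reduction `RED` returns the supernode features $\mathbf X_P\in\mathbb R^{K\times F}$. The connection `CON` returns the edges between supernodes.

## 3 Expressiveness from the sum readout

We first state the theorem and discuss its conditions. We then apply the identity behind it to common operators, and compare our proof with earlier arguments.

### 3.1 Conditions for expressiveness

**Theorem 1** (Bianchi and Lachi [1]). *Let $\mathcal G_1\neq_{WL}\mathcal G_2$ be graphs with $N$ and $M$ nodes, and let $\mathbf X^L\in\mathbb R^{N\times F}$ and $\mathbf Y^L\in\mathbb R^{M\times F}$ be their features after $L$ MP layers. Suppose that a pooling operator then produces the features $\mathbf X_P,\mathbf Y_P\in\mathbb R^{K\times F}$, and that:*

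1. *$\sigma(\mathbf X^L)\neq\sigma(\mathbf Y^L)$;*
2. *there is a constant $\lambda>0$, common to both graphs, such that each assignment matrix $\mathbf S$ returned by `SEL` satisfies $\mathbf S\mathbf 1=\lambda\mathbf 1$;*
3. *`RED` maps features $\mathbf Z$ and assignments $\mathbf S$ to $\mathbf S^T\mathbf Z$.*

*Then no permutation of the rows of $\mathbf Y_P$ equals $\mathbf X_P$.*

The proof is in Appendix A. Its only calculation is

$$
\sigma(\mathbf S^T\mathbf Z)=\mathbf Z^T\mathbf S\mathbf 1=\lambda\,\sigma(\mathbf Z). \tag{2}
$$

In words, each node distributes exactly $\lambda$ times its feature among the supernodes, so the total is multiplied by $\lambda$ however the nodes are clustered.

The proof gives $\sigma(\mathbf X_P)\neq\sigma(\mathbf Y_P)$. Thus the pooled graphs are WL-distinguishable for every choice of `CON`, and they satisfy condition 1 again. The guarantee therefore passes through any number of consecutive pooling steps that satisfy conditions 2 and 3. Neither the signs of the memberships nor the equality of the two numbers of supernodes plays a role.

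The next statement is not used to prove Theorem 1. It explains why the sum is the right quantity to follow.

**Proposition 2.**

*(a) The statement of Theorem 1 implies $\sigma(\mathbf S^T\mathbf Z)=\lambda\sigma(\mathbf Z)$ for all $\mathbf Z\in\mathbb R^{N\times F}$ and $\mathbf S\in\mathbb R^{N\times K}$ with $K\le N$, $\mathbf S\mathbf 1=\lambda\mathbf 1$ and $\lambda>0$.*

*(b) If $\sigma(\mathbf X^L)=\sigma(\mathbf Y^L)$, then for every $\lambda>0$ and $1\le K\le\min(N,M)$, some operator satisfying conditions 2 and 3 gives $\mathbf X_P=\mathbf Y_P$.*

The proof is in Appendix B. By part (a), any proof of the theorem also yields the one identity that ours uses. By part (b) and Theorem 1, condition 1 describes exactly the pairs whose pooled features differ under *every* operator satisfying conditions 2 and 3.

### 3.2 Application to existing pooling operators

For an arbitrary matrix $\mathbf S$, the first equality in (2) reads $\sigma(\mathbf S^T\mathbf Z)=\sum_i w_i\mathbf z_i$, where $\mathbf w=\mathbf S\mathbf 1$. Checking condition 2 amounts to inspecting these weights.

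**Dense operators.** DiffPool [9] and MinCutPool [10] normalize each row of $\mathbf S$ with a softmax. Hence $\mathbf w=\mathbf 1$, and the reduction preserves the sum.

**Partition operators.** Graclus [11] places each node in exactly one cluster. If the features in each cluster are added, then again $\mathbf w=\mathbf 1$.

**Node-dropping operators.** Top-$k$ [12] has $w_i=0$ at every discarded node, so condition 2 fails.

These conclusions agree with the classification in [1].

### 3.3 Comparison with earlier arguments

The proof in [1, Appendix A] proceeds as follows.

1. Assume that a permutation $\pi$ matches the pooled features.
2. Expand this assumption into $K$ equations involving the assignment matrices of both graphs.
3. Add the equations and exchange the order of summation on both sides.
4. Evaluate the inner sums, one of which is indexed through $\pi$.
5. Cancel $\lambda$ to contradict condition 1.

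Our proof dispenses with the contradiction, the matching $\pi$, and the system of equations coupling the two graphs. The exchange of summations remains, as the associativity of the matrix product in (2), and is carried out once for a single graph. Permutations enter only through the fact that a sum does not depend on the order of its terms.

The idea of adding up the supernode features is due to [1]. For $\lambda=1$, Eq. (2) is the classical fact that a stochastic matrix preserves total mass. Zhang et al. [13, proof of Proposition E.13] use the same matrix calculation to show that doubly stochastic mixing is invisible to global average pooling.

Another short criterion states that pooling preserves expressiveness if selection followed by reduction is injective on multisets of features [5, Proposition 4.1]. It does not imply Theorem 1, whose operators need not be injective, as Proposition 2(b) shows.

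## 4 Conclusions

We derived the theorem of Bianchi and Lachi from a single identity, which says that pooling rescales the sum readout. The identity exhibits a function that separates the pooled graphs, and it can itself be recovered from the theorem.

Two limitations remain. First, the original proof is only a few lines long, so the simplification is modest: it removes steps while keeping the underlying idea. Proposition 2 is not a formal lower bound on the length of a proof. Second, the theorem concerns the features immediately after pooling. Whether later MP layers keep them distinct depends on those layers.

## References

[1] F. M. Bianchi and V. Lachi. The expressive power of pooling in Graph Neural Networks. *NeurIPS*, 2023. arXiv:2304.01575.

[2] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

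[4] A. Feng and M. Weber. Graph pooling via Ricci flow. arXiv:2407.04236, 2024.

[5] C. Liu, V. Li, L. Leong, V. Radenkovic, P. Liò, and C. K. Joshi. Multi-scale protein structure modelling with Geometric Graph U-Nets. arXiv:2512.06752, 2025.

[6] F. Wang, W. Qian, D. L. Lau, and G. R. Arce. Beyond convolution: Advancing hypergraph neural networks with Hypergraph U-Nets. arXiv:2606.09051, 2026.

[7] V. Lachi, A. Moallemy-Oureh, A. Roth, and P. Welke. Expressive pooling for graph neural networks. *Transactions on Machine Learning Research*, 2025.

[8] D. Grattarola, D. Zambon, F. M. Bianchi, and C. Alippi. Understanding pooling in graph neural networks. arXiv:2110.05292, 2021.

[9] R. Ying et al. Hierarchical graph representation learning with differentiable pooling. *NeurIPS*, 2018.

[10] F. M. Bianchi, D. Grattarola, and C. Alippi. Spectral clustering with graph neural networks for graph pooling. *ICML*, 2020.

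[11] I. S. Dhillon, Y. Guan, and B. Kulis. Weighted graph cuts without eigenvectors: A multilevel approach. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2007.

[12] H. Gao and S. Ji. Graph U-Nets. *ICML*, 2019.

[13] Z. Zhang, F. X. Yu, and T. Lan. Geometry-aware operator families for structured representation learning. arXiv:2609.33089, 2026.

# Appendices

## A Proof of Theorem 1

*Proof.* For either graph, with features $\mathbf Z$ before pooling and assignment matrix $\mathbf S$, conditions 3 and 2 show that the pooled features add up to

$$
(\mathbf S^T\mathbf Z)^T\mathbf 1=\mathbf Z^T\mathbf S\mathbf 1=\lambda\,\sigma(\mathbf Z).
$$

By condition 1 and $\lambda>0$, these totals differ for the two graphs, so the rows of $\mathbf X_P$ are not a reordering of those of $\mathbf Y_P$. $\square$

## B Proof of Proposition 2

*Proof.* (a) Put $\mathbf W=\lambda^{-1}\mathbf S^T\mathbf Z$ and suppose that $\sigma(\mathbf W)\neq\sigma(\mathbf Z)$. The edgeless graphs with features $\mathbf Z$ and $\mathbf W$ then have different multisets of features, so they are WL-distinguishable. Take MP layers that leave the features unchanged, and take `RED` as in condition 3. Let `SEL` return $\mathbf S$ on the first graph and $\lambda\mathbf I_K$ on the second. All hypotheses of Theorem 1 hold, yet the pooled features $\mathbf S^T\mathbf Z$ and $\lambda\mathbf W$ are equal. This contradicts the theorem. Hence $\sigma(\mathbf W)=\sigma(\mathbf Z)$, which is the claimed identity after multiplication by $\lambda$.

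(b) Let `SEL` set every membership to $\lambda/K$, so that condition 2 holds, and take `RED` as in condition 3. Every supernode of the first graph has feature $(\lambda/K)\,\sigma(\mathbf X^L)$, and every supernode of the second has feature $(\lambda/K)\,\sigma(\mathbf Y^L)$. These vectors are equal by assumption, so $\mathbf X_P=\mathbf Y_P$. $\square$
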